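\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
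\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Zero-Sum Backward Stochastic Linear-Quadratic Games without Convexity or Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A two-person zero-sum linear-quadratic game for a backward stochastic differential equation is studied. The coefficients are bounded and deterministic, and the noise is one-dimensional. The players use nonanticipative strategies with delay, which may be nonlinear and discontinuous. No convexity or concavity is imposed on the cost. The game is called robustly finite if its upper and lower values stay finite under small changes of the control weight. This property is shown to be equivalent to the solvability of a Riccati equation and two stochastic Lyapunov inequalities, linked by an invertibility condition. Every robustly finite game has an affine saddle point, which is constructed from two filters of the same dimension as the state. An example shows that the gains of these filters may have to be random, although the coefficients are deterministic.

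\medskip
\noindent{\bf Key words:} Backward stochastic differential equation, zero-sum game, linear-quadratic, nonanticipative strategy, Riccati equation, stochastic Lyapunov inequality.

\medskip
\noindent{\bf AMS subject classifications.} 91A15, 93E20, 49N10, 49N70.

\section{Introduction}

The linear-quadratic (LQ, for short) control of backward stochastic differential equations (BSDEs, for short) is closely tied to games. The leader of a zero-sum Stackelberg game faces a backward LQ problem with indefinite weights (see Sun--Wang--Wen \cite{SWW}). Sun--Wen--Xiong \cite{SWX} solved the general nonhomogeneous problem of this type under uniform convexity, and named zero-sum games of BSDEs as a next topic. In this paper we study these games with no convexity or concavity assumption.

\medskip

To state the problem, let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, and let $\F=\{\cF_t\}$ be its augmented natural filtration. Player 1 chooses $u\in\cU=L^2_\F(0,T;\R^{m_1})$ and Player 2 chooses $v\in\cV=L^2_\F(0,T;\R^{m_2})$. We write $w=(u,v)\in\cW=\cU\times\cV$ and $m=m_1+m_2$. The {\it state equation} is the $\R^n$-valued BSDE
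\begin{equation}\label{state}
dY=(AY+Bw+CZ+f)\,dt+Z\,dW,\qquad Y(T)=\xi .
\end{equation}
With $\theta=(Y,Z,w)$, Player 1 pays Player 2 the amount
\begin{equation}\label{cost}
J(w)=\ip{GY(0)}{Y(0)}+2\ip{g}{Y(0)}+\E\int_0^T\big[\ip{M\theta}{\theta}+2\ip{\rho}{\theta}\big]dt,
\end{equation}
where $G$ and
$$
M=\begin{pmatrix}Q&S_1^\top&S_2^\top\\ S_1&R_{11}&R_{12}\\ S_2&R_{21}&R_{22}\end{pmatrix}
$$
are symmetric. The functions $A,B,C,M$ are bounded and deterministic. We call $(\xi,f,g,\rho)$ the {\it data}, and write $J^0$ for the cost when the data vanish.

The value $Y(t)$ depends on controls that are applied after time $t$, so a player cannot react to the opponent by feeding back the state. He can only react to the opponent's past actions. A map $\alpha:\cV\to\cU$ has {\it delay} $d>0$ if, for every stopping time $\tau\le T$,
\begin{equation}\label{delay}
v=v'\ \text{ on }[0,\tau]\quad\Longrightarrow\quad \alpha(v)=\alpha(v')\ \text{ on }[0,(\tau+d)\wedge T],
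\end{equation}
where equalities hold $dt\otimes\mathbb P$-a.e. A {\it strategy} of Player 1 is a map that has some positive delay. No linearity, continuity or measurability is required. Strategies $\beta:\cU\to\cV$ of Player 2 are defined in the same way. Each pair $(\alpha,\beta)$ has a unique {\it outcome} $(u,v)$, determined by $u=\alpha(v)$ and $v=\beta(u)$ (Lemma \ref{outcome}). Hence the lower and upper values satisfy
$$
V^-=\sup_\beta\inf_{u\in\cU}J(u,\beta(u))\ \le\ V^+=\inf_\alpha\sup_{v\in\cV}J(\alpha(v),v).
$$

\noindent{\bf Problem (BSLG).} Find strategies $(\alpha^*,\beta^*)$ whose outcome $w^*$ satisfies
$$
J(\alpha^*(v),v)\le J(w^*)\le J(u,\beta^*(u)),\qquad\forall (u,v)\in\cW .
$$

Such a pair is called a {\it saddle point}. We say that Problem (BSLG) is {\it robustly finite} if $V^-$ and $V^+$ are finite whenever $R_{22}$ is replaced by $R_{22}+\eps I$ with $|\eps|$ small enough. When Player 2 is absent, this is exactly the uniform convexity condition of \cite{SWX}. With two players it is much weaker than uniform convexity in $u$ together with uniform concavity in $v$.

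\medskip

Backward LQ control began with Lim--Zhou \cite{LZ}. Sun--Wang \cite{SW} treated random coefficients, and Sun--Wu--Xiong \cite{SWuX} and Sun--Wen--Xiong \cite{SWX} treated indefinite weights. Games of BSDEs have been studied with the players choosing control processes; see, for instance, Wang--Yu \cite{WY}, Wang--Xiao--Xiong \cite{WXX} and Du--Huang--Wu \cite{DHW}. For forward zero-sum LQ games, Sun \cite{Sun} solved the Riccati equation under uniform convexity-concavity, a condition that also underlies the recent work of Tang--Li--Xiong \cite{TLX}. Sun--Yong \cite{SY} showed, without this condition, that a forward game has a closed-loop saddle point exactly when its Riccati equation has a regular solution. Nonanticipative strategies are used in Elliott--Kalton \cite{EK} and Fleming--Souganidis \cite{FS}; definitions of the type \eqref{delay} appear in Buckdahn--Cardaliaguet--Rainer \cite{BCR} and, without the delay, in Buckdahn--Li \cite{BL}. The payoff in \cite{BL} is the initial value of a scalar BSDE, and the analysis uses the comparison theorem, which does not apply to \eqref{state}--\eqref{cost}. We know of no published counterpart of the theorem of Sun--Yong for backward games.

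\medskip

We provide such a counterpart for robustly finite games. Our results are as follows.
\begin{enumerate}
\item[(1)] If arbitrary strategies keep the game robustly finite, then linear strategies do so too, and there is an affine saddle point for all data (Theorem \ref{linear}).
\item[(2)] The game is robustly finite if and only if the Riccati equation of \cite{SWX}, written in homogeneous coordinates, has a regular solution, and a stochastic Lyapunov inequality has an upper and a lower solution that satisfy an invertibility condition. Each player then needs only an $n$-dimensional filter to correct for deviations from the equilibrium controls (Theorem \ref{main}).
\item[(3)] In contrast to forward games, the Riccati equation alone does not decide the question. Moreover, already for $n=2$, a robustly finite game can give an infinite worst-case cost to every affine strategy with deterministic gains (Example \ref{ex2}).
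\end{enumerate}

Several earlier ideas enter the proofs. For finite-dimensional minimax team problems that are convex in the decisions, Gattami--Bernhardsson--Rantzer \cite{GBR} proved that linear decisions are optimal. Our Lemma \ref{convex} is an infinite-dimensional version of their result, proved by a Gaussian argument in the spirit of Radner \cite{Radner} and Gattami \cite{Gattami}. The new step in (1) is the removal of convexity: a linear strategy of one player makes the problem of the other convex, and a continuation argument builds the two strategies together. Pairing a Riccati equation with a second matrix condition and a filter is modelled on $H_\infty$ theory (see Doyle--Glover--Khargonekar--Francis \cite{DGKF}). The Lyapunov solutions are obtained as storage functions in the sense of Willems \cite{Willems}, with the terminal penalization used in \cite{LZ,SWuX}.

\medskip

Section 2 collects preliminary facts. Section 3 characterizes robust finiteness by linear strategies. Section 4 proves the main theorem and gives examples, and Section 5 contains concluding remarks.

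\section{Preliminaries}

We denote by $\mathbb S^n$ the symmetric $n\times n$ matrices. For a symmetric matrix function $P$, we write $P\gg0$ if $P\ge\eps I$ a.e. for some $\eps>0$, and $P\ll0$ if $-P\gg0$. The space $L^2_\F$ consists of the progressively measurable square-integrable processes, and $L^2_{\cF_t}$ of the $\cF_t$-measurable square-integrable $\R^n$-valued variables. All $L^2$ norms are written $\|\cdot\|$, and $c$ is a constant that may change from line to line. We impose the following conditions.
\begin{itemize}
\item[\bf(A1)] $A,C\in L^\infty(0,T;\R^{n\times n})$, $B\in L^\infty(0,T;\R^{n\times m})$, $f\in L^2_\F(0,T;\R^n)$ and $\xi\in L^2_{\cF_T}$.
\item[\bf(A2)] $G\in\mathbb S^n$, $M\in L^\infty(0,T;\mathbb S^{2n+m})$, $g\in\R^n$ and $\rho\in L^2_\F(0,T;\R^{2n+m})$.
\end{itemize}
We write $\ell(\theta)=\ip{M\theta}{\theta}$ and denote the three block rows of $M$ by $M_1,M_2,M_3$. The symmetric bilinear form of a quadratic form $\cJ$ is $\cJ[\cdot,\cdot]$. The subspaces $\cU_t,\cV_t,\cW_t$ consist of the controls that vanish on $[0,t\wedge T]$. The {\it homogeneous state} of a control is the solution of \eqref{state} with $\xi=0$ and $f=0$.

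The first lemma is standard (see Zhang \cite[Chapter 4]{Zhang}).

\begin{lemma}\label{bsde}
Under {\rm(A1)}, equation \eqref{state} has a unique square-integrable adapted solution, and
$$
\E\Big[\sup_{t\le T}|Y(t)|^2+\int_0^T|Z|^2dt\Big]\le c\,\E\Big[|\xi|^2+\Big(\int_0^T|Bw+f|\,dt\Big)^2\Big].
$$
The same constant works on every subinterval of $[0,T]$.
\end{lemma}

Thus $J^0$ is a bounded quadratic form on $\cW$, and $J-J^0$ is continuous and affine.

\begin{lemma}\label{outcome}
Let $\alpha$ and $\beta$ have delay $d$, and let $j\ge T/d$ be an integer. Then $(\alpha,\beta)$ has a unique outcome $(u,v)$, and $u=(\alpha\circ\beta)^j(0)$.
\end{lemma}

\begin{proof}
If two controls agree on $[0,t]$, their images under $\alpha\circ\beta$ agree on $[0,(t+d)\wedge T]$. So the map $(\alpha\circ\beta)^j$ is constant, and its value is the unique fixed point of $\alpha\circ\beta$.
\end{proof}

A {\it linear strategy} is a strategy that is a bounded linear operator. For linear strategies $K$ of Player 1 and $L$ of Player 2, put
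$$
\cK_t=\{(Kv,v):v\in\cV_t\},\qquad \cL_t=\{(u,Lu):u\in\cU_t\}.
$$
We say that $(K,L)$ {\it splits} a quadratic form $\cJ$ on $\cW_t$ {\it with margin} $\delta>0$ if
$$
\cJ(w)\le-\delta\|w\|^2\quad\text{on }\cK_t,\qquad \cJ(w)\ge\delta\|w\|^2\quad\text{on }\cL_t .
$$

\begin{lemma}\label{split}
Let $K,L$ be linear strategies with delay $d$, and let $t\in[0,T]$.
\begin{enumerate}
\item[\rm(i)] If $v\in\cV_t$ and $E\in\cF_t$, then $Kv\in\cU_{t+d}$ and $K(\one_Ev)=\one_EKv$. The same holds for $L$.
\item[\rm(ii)] Each $w=(u,v)\in\cW_t$ is a sum $w_K+w_L$ with $w_K\in\cK_t$ and $w_L\in\cL_t$. If $v\in\cV_{t'}$ with $t\le t'\le t+d$, then $w_K\in\cK_{t'}$.
\item[\rm(iii)] If $(K,L)$ splits $\cJ$ on $\cW_t$ with margin $\delta$, then
$$
\delta\|w\|\le\sup\{\cJ[w,\wt w]:\wt w\in\cW_t,\ \|\wt w\|\le1\},\qquad\forall w\in\cW_t .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim is \eqref{delay} with $v'=0$. The control $\one_Ev$ vanishes up to the stopping time $t\one_E+T\one_{E^c}$, so $K(\one_Ev)$ vanishes on $E^c$. Likewise $K(\one_{E^c}v)$ vanishes on $E$. Adding the two gives the second claim.

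(ii) The operator $(u',v')\mapsto(u'+Kv',Lu'+v')$ on $\cW_t$ is the identity plus a nilpotent operator, so it is onto. If it maps $(u',v')$ to $w$, take $w_K=(Kv',v')$ and $w_L=(u',Lu')$. The last claim follows from $v'=v-Lu'$ and (i).

(iii) We have
$$
\cJ[w,w_L-w_K]=\cJ(w_L)-\cJ(w_K)\ge\delta\big(\|w_L\|^2+\|w_K\|^2\big)\ge\delta\|w\|\,\|w_L-w_K\|.
$$
If $w\ne0$, the first inequality shows that $w_L\neq w_K$, and we divide by $\|w_L-w_K\|$.
\end{proof}

\section{A characterization of robust finiteness in terms of linear strategies}

In this section we use only that $J$ is a continuous quadratic functional on $\cW$.

\begin{theorem}\label{linear}
Let {\rm(A1)} and {\rm(A2)} hold. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] Problem (BSLG) is robustly finite for some data.
\item[\rm(ii)] Some pair $(K,L)$ of linear strategies splits $J^0$ on $\cW$ with a positive margin.
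\item[\rm(iii)] Problem (BSLG) is robustly finite for all data.
\end{enumerate}
In this case, for all data, $J$ has a unique critical point $w^*=(u^*,v^*)$, and for any $(K,L)$ as in {\rm(ii)},
\begin{equation}\label{saddle}
\alpha^*(v)=u^*+K(v-v^*),\qquad \beta^*(u)=v^*+L(u-u^*)
\end{equation}
is a saddle point. Moreover, $V^-=V^+=J(w^*)$, and every saddle point has outcome $w^*$.
\end{theorem}

We first treat one player with a convex cost. Delay is defined for maps $\cV_s\to\cU_s$ by \eqref{delay}; here it suffices to consider stopping times $\tau\ge s$.

\begin{lemma}\label{convex}
Let $\cJ$ be a bounded quadratic form on $\cW_s$ with $\cJ(u,0)\ge\eps\|u\|^2$ for some $\eps>0$. Suppose that $\alpha:\cV_s\to\cU_s$ has delay $d$ and $\sup_v\cJ(\alpha(v),v)<\infty$. Then there is a bounded linear $K:\cV_s\to\cU_s$ with delay $d$ such that $\cJ(Kv,v)\le0$ for all $v\in\cV_s$.
\end{lemma}

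\begin{proof}
We have
\begin{equation}\label{coercive}
\cJ(u,v)\ge\tfrac\eps2\|u\|^2-c\|v\|^2,
\end{equation}
so $\|\alpha(v)\|\le c(1+\|v\|)$. Let $\cP$ be a finite partition of $(s,T]\times\Omega$, modulo null sets, into progressively measurable cells of positive measure. Let $\cV^\cP\subset\cV_s$ be the finite-dimensional space of controls that are constant on each cell, with these constants as coordinates. Call a stopping time $\tau$ with values in $[s,T]$ {\it compatible} if $(s,\tau]$ is a union of cells. Then $\pi_\tau v=\one_{[0,\tau]}v$ is a coordinate projection of $\cV^\cP$. Call a map $a:\cV^\cP\to\cU_s$ {\it causal} if $\pi_{\tau+d}\,a(v)$ depends only on $\pi_\tau v$, for each compatible $\tau$.

\smallskip
{\it Step 1: Gaussian regression.} Let $[v]$ denote the coordinatewise integer part, and put $a_r(v)=r^{-1}\alpha([rv])$ for $r\ge1$. This map is causal, Borel and countably valued. Since $\|v-[rv]/r\|\le c/r$ and $\cJ(a_r(v),[rv]/r)\le c/r^2$, we have
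\begin{equation}\label{ar}
\|a_r(v)\|\le c(1+\|v\|),\qquad \cJ(a_r(v),v)\le c(1+\|v\|)/r .
\end{equation}
On an auxiliary probability space with expectation $\E'$, let $\zeta$ be a centered Gaussian vector in $\cV^\cP$ with covariance $\Xi>0$. Let $K_r$ be the linear regression of $a_r(\zeta)$ on $\zeta$. That is, $K_r:\cV^\cP\to\cU_s$ is the unique linear map for which $e=a_r(\zeta)-K_r\zeta$ satisfies $\E'[\zeta_ie]=0$ for every coordinate $\zeta_i$.

The map $K_r$ is causal. Indeed, for compatible $\tau$, the vector $\zeta$ is the sum of a linear function of $\pi_\tau\zeta$ and a centered vector independent of $\pi_\tau\zeta$. Regress $\pi_{\tau+d}\,a_r(\zeta)$ on $\pi_\tau\zeta$ alone. The residual is a function of $\pi_\tau\zeta$, so it is orthogonal to both summands, and hence to every $\zeta_i$. By uniqueness, this regression equals $\pi_{\tau+d}K_r\zeta$.

By orthogonality, $\E'\cJ(a_r(\zeta),\zeta)=\E'\cJ(K_r\zeta,\zeta)+\E'\cJ(e,0)$, and the last term is nonnegative. So \eqref{ar} gives
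\begin{equation}\label{gauss}
\limsup_{r\to\infty}\E'\cJ(K_r\zeta,\zeta)\le0 .
\end{equation}

{\it Step 2: Separation.} Let $\mathcal C$ be the set of symmetric operators $P$ on $\cV^\cP$ for which some causal linear $K$ satisfies $\cJ(Kv,v)\le\ip{Pv}{v}$ on $\cV^\cP$. The set $\mathcal C$ is nonempty, and it is convex because $\cJ$ is convex in $u$. It is closed: along a convergent sequence of $P$'s the corresponding $K$'s are bounded by \eqref{coercive}, and $\cJ(\cdot,v)$ is weakly lower semicontinuous. Also $P\ge-cI$ on $\mathcal C$.

Suppose that $0\notin\mathcal C$. Then $\inf_{P\in\mathcal C}\tr(\Xi P)>0$ for some symmetric $\Xi$. Since $\mathcal C$ is stable under adding nonnegative operators, $\Xi\ge0$. Since $P\ge-cI$, we may add a small multiple of $I$ and assume $\Xi>0$. This contradicts \eqref{gauss}. Hence some causal linear $K_\cP$ satisfies $\cJ(K_\cP v,v)\le0$ on $\cV^\cP$.

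\smallskip
{\it Step 3: Passage to the limit.} Extend $K_\cP$ by zero on the orthogonal complement of $\cV^\cP$. By \eqref{coercive}, these operators are uniformly bounded. The partitions are directed by refinement, so a subnet converges in the weak operator topology to some $K$. A finitely valued $v$ belongs to $\cV^\cP$ eventually, and each stopping time $\tau$ with values in $[s,T]$ is eventually compatible. For such $v$ and $\tau$ we obtain
$$
\cJ(Kv,v)\le0,\qquad \pi_{\tau+d}K(v-\pi_\tau v)=0 .
$$
By density, both relations hold for all $v\in\cV_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{linear}]
(i)$\Rightarrow$(ii). There are $\delta>0$ and strategies $\alpha,\beta$ such that $J+2\delta\|\cdot\|^2$ is bounded above on the graph of $\alpha$ and $J-2\delta\|\cdot\|^2$ is bounded below on the graph of $\beta$. Let $d$ be a common delay and $(\bar u,\bar v)$ the outcome. Replace $\alpha$ by $\alpha(\bar v+\cdot)-\bar u$ and $\beta$ by $\beta(\bar u+\cdot)-\bar v$. Then $\alpha(0)=0$ and $\beta(0)=0$. Absorbing the linear terms, we get
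\begin{equation}\label{nonlin}
J^0(w)+\delta\|w\|^2\le c\ \text{ if }w=(\alpha(v),v),\qquad
J^0(w)-\delta\|w\|^2\ge-c\ \text{ if }w=(u,\beta(u)).
\end{equation}

We show by backward induction on $s$ that $J^0$ is split on $\cW_s$, with margin $\delta$, by bounded linear maps $K:\cV_s\to\cU_s$ and $L:\cU_s\to\cV_s$ with delay $d$. This is trivial for $s=T$. Suppose that it holds at $t>0$, and let $s=(t-d)^+$. For $\lambda\ge0$, define on $\cW_s$
$$
\cJ_\lambda(u,v)=J^0(u,v)+\lambda\,\E\int_s^t\big(|u|^2-|v|^2\big)dr .
$$
Because of the delay, $\alpha$ maps $\cV_s$ into $\cU_t$ and $\beta$ maps $\cU_s$ into $\cV_t$. So \eqref{nonlin} remains true on $\cW_s$ with $\cJ_\lambda$ in place of $J^0$, for every $\lambda\ge0$.

Extend the pair given at time $t$ by letting it ignore the controls on $(s,t]$. An element of the extended graph of $K$ has the form $w=(0,v_0)+w'$, where $v_0$ is supported in $(s,t]$ and $w'\in\cK_t$. Hence, for large $\lambda$,
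$$
\cJ_\lambda(w)\le-\delta\|w'\|^2+c\|w'\|\|v_0\|+(c-\lambda)\|v_0\|^2\le-\tfrac\delta2\|w\|^2 .
$$
The same argument applies to $L$. So $\cJ_\lambda$ is split with margin $\delta/2$ when $\lambda$ is large.

We claim that whenever $\cJ_\lambda$, with $\lambda\ge0$, is split with margin $\delta/2$ by a pair $(K,L)$ with delay $d$, it is split with margin $\delta$ by another such pair. Put
$$
\wt\cJ(u,\wt v)=\cJ_\lambda(w)+\delta\|w\|^2,\qquad w=(u,Lu+\wt v).
$$
Then $\wt\cJ(u,0)\ge\delta\|u\|^2$. By Lemma \ref{outcome}, the equation $u=\alpha(Lu+\wt v)$ has a unique solution $\wt\alpha(\wt v)\in\cU_s$, reached after a fixed number of iterations from $u=0$. Each iterate has delay $d$ as a function of $\wt v$, hence so does $\wt\alpha$. By \eqref{nonlin}, $\wt\cJ(\wt\alpha(\wt v),\wt v)\le c$. Lemma \ref{convex} now gives a linear $\wt K$ with delay $d$ and $\wt\cJ(\wt K\wt v,\wt v)\le0$. The operator $L\wt K$ is nilpotent, so
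$$
K'=\wt K(I+L\wt K)^{-1}=\wt K\sum_{j\ge0}(-L\wt K)^j
$$
is bounded and has delay $d$. Taking $\wt v=(I+L\wt K)^{-1}v$, we see that $\cJ_\lambda(w)\le-\delta\|w\|^2$ for $w=(K'v,v)$. Exchanging the players and the sign of the cost, we obtain $L'$ from $K$ and $\beta$. This proves the claim.

A pair that splits $\cJ_\lambda$ with margin $\delta$ splits $\cJ_{(\lambda-\delta/2)^+}$ with margin $\delta/2$. After finitely many uses of the claim we therefore reach $\lambda=0$ with margin $\delta$. This completes the induction step, and finitely many steps lead to $s=0$.

\smallskip
(ii)$\Rightarrow$(iii) and the remaining assertions. Let $\delta$ be the margin. By Lemma \ref{split}(iii), the self-adjoint operator of $J^0$ is bounded away from zero, hence invertible. So $J$ has a unique critical point $w^*$, and
$$
J(w^*+w)=J(w^*)+J^0(w),\qquad\forall w\in\cW .
$$
It follows that \eqref{saddle} is a saddle point with outcome $w^*$, and that $V^\pm=J(w^*)$. The same argument applies to $J+\eps\|\cdot\|^2$ for $|\eps|<\delta$, which gives (iii).

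Let $(\alpha,\beta)$ be any saddle point. The outcome of $(\alpha,\beta^*)$ lies in $w^*+\cL_0$ and costs at most $J(w^*)$, so it equals $w^*$. Thus $\alpha(v^*)=u^*$, and similarly $\beta(u^*)=v^*$. Finally, (iii)$\Rightarrow$(i) is trivial.
\end{proof}

\begin{remark}
Write $\rho=(\rho_1,\rho_2,\rho_3)$. Integration by parts, as in \cite[Theorem 3.1]{SWX}, shows that $w^*$ is the unique control for which $M_3\theta+\rho_3=B^\top X$, where
$$
dX=(-A^\top X+M_1\theta+\rho_1)\,dt+(-C^\top X+M_2\theta+\rho_2)\,dW,\qquad X(0)=GY(0)+g .
$$
\end{remark}

\section{Construction of saddle points}

We now decide when a splitting pair exists, and construct one. Consider the following system for $n\times n$ matrix functions $\bX,\bY,F$ and an $m\times n$ matrix function $\Theta$:
\begin{equation}\label{Ric}
\left\{\begin{aligned}
\dot\bY&=A\bY+C\bY F+B\Theta, &&\bY(T)=0,\\
\dot\bX&=-A^\top\bX+Q\bY+S_1^\top\bY F+S_2^\top\Theta, &&\bX(T)=I,\\
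\bX F&=-C^\top\bX+S_1\bY+R_{11}\bY F+R_{12}\Theta,\\
0&=-B^\top\bX+S_2\bY+R_{21}\bY F+R_{22}\Theta .
\end{aligned}\right.
\end{equation}
A solution on $[t,T]$ has $\bX,\bY$ Lipschitz and $F,\Theta$ bounded and measurable, and satisfies the equations a.e. For such a solution, $\Pi=\bY^\top\bX$ satisfies $\dot\Pi+F^\top\Pi F=\Psi^\top M\Psi$, where $\Psi$ is the block column with entries $\bY,\bY F,\Theta$. So $\Pi-\Pi^\top$ solves a linear homogeneous equation with zero terminal value, and
\begin{equation}\label{sym}
\bY^\top\bX=\bX^\top\bY .
\end{equation}
Put $D=\bX-R_{11}\bY$. When $D$ is invertible, $N=\bY D^{-1}$ is symmetric by \eqref{sym}, and we set
$$
\wh R=R_{22}+R_{21}NR_{12},\qquad \wh B=B+CNR_{12},\qquad \wh S=S_2+R_{21}NS_1 .
$$
The last two lines of \eqref{Ric} then read
\begin{equation}\label{alg}
\begin{aligned}
F&=D^{-1}(R_{12}\Theta+S_1\bY-C^\top\bX),\\
\wh R\Theta&=(B^\top+R_{21}NC^\top)\bX-\wh S\bY=\wh B^\top\bX-\wh S\bY .
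\end{aligned}
\end{equation}
We denote by $\wh R^{uu},\wh R^{vv}$ the diagonal blocks of $\wh R$, and by $\Theta^u,\Theta^v$ the block rows of $\Theta$, that belong to the two players.

\begin{definition}
A solution of \eqref{Ric} is {\it regular} if $D$ is invertible a.e. with an essentially bounded inverse, $\wh R^{uu}\gg0$ and $\wh R^{vv}\ll0$.
\end{definition}

A symmetric matrix with $\wh R^{uu}\ge\eps I$ and $\wh R^{vv}\le-\eps I$ has an inverse of operator norm at most $1/\eps$, since $\ip{\wh R(u,v)}{(u,-v)}\ge\eps|(u,v)|^2$. So \eqref{alg} turns \eqref{Ric} into an ordinary differential equation for $(\bX,\bY)$, and there is at most one regular solution.

System \eqref{Ric} is a Riccati equation in homogeneous coordinates. For instance, if $Q=0$, $R_{12}=0$ and $\bX$ is invertible, then $\Sigma=-\bY\bX^{-1}$ satisfies the equation of \cite{SWuX,SWX}:
\begin{align*}
&\dot\Sigma-A\Sigma-\Sigma A^\top+(B+\Sigma S_2^\top)R_{22}^{-1}(B+\Sigma S_2^\top)^\top\\
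&\qquad+(C+\Sigma S_1^\top)(I+\Sigma R_{11})^{-1}\Sigma(C+\Sigma S_1^\top)^\top=0,\qquad\Sigma(T)=0 .
\end{align*}
We do not require $\bX$ to be invertible.

In \cite{SWuX,SWX}, a Lyapunov equation is used to remove $G$ and $Q$ from the cost. For the game we need a stochastic inequality in its place.

\begin{definition}\label{upper}
An {\it upper solution} is a bounded, adapted, c\`adl\`ag, $\mathbb S^n$-valued process $H$ of the form $dH=\Gamma\,dt+\Lambda\,dW+dU$ such that
\begin{equation}\label{LMI}
H(0)\ge G,\qquad
\begin{pmatrix}\Gamma+HA+A^\top H-Q&HC+\Lambda-S_1^\top\\ C^\top H+\Lambda-S_1&H-R_{11}\end{pmatrix}\ge0\quad dt\otimes\mathbb P\text{-a.e.}
\end{equation}
Here $\Gamma,\Lambda$ are $\mathbb S^n$-valued and progressively measurable with $\int_0^T(|\Gamma|+|\Lambda|^2)dt<\infty$ a.s., and $U$ is adapted, c\`adl\`ag and nondecreasing in the matrix order. A {\it lower solution} is defined by reversing both inequalities and taking $U$ nonincreasing.
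\end{definition}

Given a regular solution of \eqref{Ric}, we call $H$ {\it transversal} if $\bX-H\bY$ is invertible $dt\otimes\mathbb P$-a.e. with an essentially bounded inverse. A transversal $H$ defines the following {\it filter} with input $w\in\cW$:
\begin{equation}\label{filter}
\left\{\begin{aligned}
dp&=(\bX-H\bY)^{-1}(\wh S^\top-H\wh B)(w-\Theta p)\,dt+\big[Fp+D^{-1}R_{12}(w-\Theta p)\big]dW,\\
p(0)&=0 .
\end{aligned}\right.
\end{equation}
This is a linear forward equation in $\R^n$ with bounded coefficients. We can now state the main result.

\begin{theorem}\label{main}
Let {\rm(A1)} and {\rm(A2)} hold. Problem (BSLG) is robustly finite if and only if the following two conditions hold:
\begin{enumerate}
\item[\rm(i)] System \eqref{Ric} has a regular solution on $[0,T]$.
\item[\rm(ii)] There exist a transversal upper solution $H^+$ and a transversal lower solution $H^-$.
\end{enumerate}
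In this case, let $w^*=(u^*,v^*)$ be the critical point of $J$, and let $p^\pm$ solve \eqref{filter} with $H=H^\pm$ and input $w-w^*$. For every small $d>0$, independently of the data, the rules
\begin{equation}\label{rules}
u(t)=u^*(t)+\Theta^u(t)\,p^+\big((t-d)\vee0\big),\qquad v(t)=v^*(t)+\Theta^v(t)\,p^-\big((t-d)\vee0\big)
\end{equation}
define a saddle point.
\end{theorem}

Sufficiency and \eqref{rules} are proved in Subsection \ref{ss1}. Necessity follows from Theorem \ref{linear} and Propositions \ref{PRic} and \ref{PLyap}.

\subsection{The sufficiency}\label{ss1}

The two filters bound the backward cost from above and below by forward costs.

\begin{lemma}\label{compare}
Let \eqref{Ric} have a regular solution, and let $H$ be a transversal upper solution. For $w\in\cW$, let $p$ solve \eqref{filter} and put $\iota=w-\Theta p$. Then
$$
J^0(w)\le\E\int_0^T\ip{\wh R\iota}{\iota}\,dt .
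$$
For a transversal lower solution the reverse inequality holds.
\end{lemma}

\begin{proof}
Write \eqref{filter} as $dp=a\,dt+b\,dW$, and define
$$
\wh X=\bX p,\quad \wh Y=\bY p,\quad \wh Z=\bY b=\bY Fp+NR_{12}\iota,\quad \wh\theta=(\wh Y,\wh Z,w),\quad \kappa=\bY a-\wh B\iota .
$$
The formula for $a$ says that $H\kappa=\bX a-\wh S^\top\iota$. From \eqref{Ric} and $\bX D^{-1}=I+R_{11}N$ we get
\begin{align*}
d\wh Y&=(A\wh Y+Bw+C\wh Z+\kappa)\,dt+\wh Z\,dW,\\
d\wh X&=(-A^\top\wh X+M_1\wh\theta+H\kappa)\,dt+(-C^\top\wh X+M_2\wh\theta)\,dW,\\
\wh R\iota&=M_3\wh\theta-B^\top\wh X .
\end{align*}
Let $(Y,Z)$ be the homogeneous state of $w$, and put $e=Y-\wh Y$ and $\wt\theta=\theta-\wh\theta=(e,Z-\wh Z,0)$. Then
$$
de=\big[Ae+C(Z-\wh Z)-\kappa\big]dt+(Z-\wh Z)\,dW .
$$
By It\^o's formula and \eqref{LMI}, up to differentials of local martingales,
\begin{align*}
d\ip{He}{e}&\ge\big[\ell(\wt\theta)-2\ip{H\kappa}{e}\big]dt,\\
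2\,d\ip{\wh X}{e}&=\big[2\ip{M\wh\theta}{\wt\theta}+2\ip{H\kappa}{e}-2\ip{\wh X}{\kappa}\big]dt,\\
d\ip{\wh X}{\wh Y}&=\big[\ell(\wh\theta)-\ip{\wh R\iota}{w}+\ip{H\kappa}{\wh Y}+\ip{\wh X}{\kappa}\big]dt .
\end{align*}
By \eqref{sym} and \eqref{alg},
\begin{align*}
\ip{H\kappa}{\wh Y}-\ip{\wh X}{\kappa}&=\ip{\bX a-\wh S^\top\iota}{\bY p}-\ip{\bX p}{\bY a-\wh B\iota}\\
&=\ip{\iota}{(\wh B^\top\bX-\wh S\bY)p}=\ip{\wh R\iota}{\Theta p}.
\end{align*}
Hence $\mathcal S=\ip{He}{e}+2\ip{\wh X}{e}+\ip{\wh X}{\wh Y}$ satisfies $d\mathcal S\ge[\ell(\theta)-\ip{\wh R\iota}{\iota}]dt$ up to a local martingale. Since $H$ is bounded, $\sup_t|\mathcal S(t)|$ is integrable. So we may localize, take expectations and pass to the limit. It remains to note that $\mathcal S(T)=0$, because $Y(T)=\wh Y(T)=0$, and that $\mathcal S(0)\ge\ip{GY(0)}{Y(0)}$. For a lower solution all inequalities are reversed.
\end{proof}

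\begin{proof}[Proof of sufficiency in Theorem \ref{main}]
Given $v\in\cV$, solve \eqref{filter} with $H=H^+$ and $u(t)=\Theta^u(t)p((t-d)\vee0)$, successively on intervals of length $d$. This defines a bounded linear map $u=Kv$. If $v$ vanishes on $[0,\tau]$, induction over these intervals shows that $p$ vanishes on $[0,\tau]$. So $K$ has delay $d$.

Regard \eqref{filter} as a linear equation for $p$ driven by $\iota=(\iota^u,\iota^v)$. The standard estimates give, with $c$ independent of $d\le1$,
$$
\|w\|\le c\|\iota\|,\qquad \|\iota^u\|^2\le c\,\E\int_0^T\big|p(t)-p((t-d)\vee0)\big|^2dt\le cd\,\|\iota\|^2 .
$$
If $\wh R^{vv}\le-\eps I$, Lemma \ref{compare} yields
$$
J^0(Kv,v)\le-\eps\|\iota^v\|^2+c\|\iota^u\|\|\iota\|\le-(\eps-c\sqrt d\,)\|\iota\|^2 .
$$
For small $d$, the right side is at most $-\delta\|(Kv,v)\|^2$ with $\delta>0$. In the same way, $H^-$ and $\wh R^{uu}\gg0$ give a linear strategy $L$ of Player 2. The pair $(K,L)$ splits $J^0$, so Theorem \ref{linear} applies, and \eqref{saddle} is \eqref{rules}.
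\end{proof}

\subsection{Solvability of the Riccati equation}

In this subsection and the next, $(K,L)$ is a pair of linear strategies with delay $d$ that splits $J^0$ on $\cW$ with margin $\delta$. It then splits $J^0$ on every $\cW_t$.

We begin with a consequence of \eqref{Ric}. Suppose that \eqref{Ric} has a solution on $[t,T]$. For $\eta\in L^2_{\cF_t}$, let $dp=Fp\,dW$ with $p(t)=\eta$, and put $w^\eta=\one_{[t,T]}\Theta p$. On $[t,T]$, the homogeneous state of $w^\eta$ is $(\bY p,\bY Fp)$. Let $\wt\theta=(\wt Y,\wt Z,\wt w)$ be the homogeneous trajectory of any $\wt w\in\cW$. It\^o's formula for $\ip{\bX p}{\wt Y}$ gives, with $\theta^\eta=(\bY p,\bY Fp,\Theta p)$,
\begin{equation}\label{station}
\E\int_t^T\ip{M\theta^\eta}{\wt\theta}\,dr=-\E\ip{\bX(t)\eta}{\wt Y(t)} .
\end{equation}

\begin{proposition}\label{PRic}
System \eqref{Ric} has a regular solution on $[0,T]$.
\end{proposition}

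\begin{proof}
Suppose that a regular solution exists on $[t,T]$, where $0<t\le T$; this is trivial for $t=T$. We extend it to the left by a length that does not depend on $t$. All constants below depend only on $T$, $\delta$ and the bounds of the coefficients.

Write $\bX_0=\bX(t)$ and $\bY_0=\bY(t)$. The block column formed by $\bX_0$ and $\bY_0$ has rank $n$. This is clear for $t=T$, and for $t<T$ it follows from continuity and the bound on $D^{-1}$. Let $0<h\le d\wedge1$ and $s=(t-h)^+$.

\smallskip
{\it Step 1: Test controls.} Take deterministic $a\in L^2(s,t;\R^n)$ and $w_0\in L^2(s,t;\R^m)$, extended by zero, and put
$$
x=\bX_0a,\quad z=\bY_0a,\quad \eta=\int_s^ta\,dW,\quad w=w_0+w^\eta,\quad \sigma=\|x\|+\|z\|+\|w_0\| .
$$
Let $(Y,Z)$ be the homogeneous state of $w$, and $Y^\circ(r)=\int_0^rz\,dW$. Then $Y(t)=Y^\circ(t)$. On $[0,t]$, the pair $(Y-Y^\circ,Z-z)$ solves a linear BSDE with zero terminal value and source $AY^\circ+Cz+Bw_0$, which is supported in $[s,t]$. By Lemma \ref{bsde} and the Cauchy--Schwarz inequality,
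$$
|Y(0)|+\|\one_{[0,t]}Y\|+\|\one_{[0,t]}(Z-z)\|\le c\sqrt h\,\sigma .
$$
For $\wt w\in\cW$, the same lemma gives $\|\one_{[s,t]}\wt Y\|\le c\sqrt h\,\|\wt w\|$. By It\^o's isometry,
$$
\E\ip{\bX_0\eta}{\wt Y(t)}=\E\Big\langle\int_s^tx\,dW,\wt Y(t)-\wt Y(s)\Big\rangle=\E\int_s^t\ip{x}{\wt Z}\,dr+O\big(\sqrt h\,\sigma\|\wt w\|\big).
$$
Combining these estimates with \eqref{station}, we obtain
\begin{equation}\label{test}
\begin{aligned}
J^0[w,\wt w]={}&\E\int_s^t\big[\ip{R_{11}z+R_{12}w_0-x}{\wt Z}+\ip{R_{21}z+R_{22}w_0}{\wt w}\big]dr\\
&+O\big(\sqrt h\,\sigma\|\wt w\|\big).
\end{aligned}
\end{equation}

{\it Step 2: Invertibility.} Take $w_0=0$ and $\wt w\in\cW_t$. By \eqref{test} and Lemma \ref{split}(iii),
\begin{equation}\label{weta}
\|w^\eta\|\le c\|x-R_{11}z\|+c\sqrt h\,(\|x\|+\|z\|).
\end{equation}
Also $\|z\|=\|Y(t)\|\le c\|w^\eta\|$ and $\|x\|\le\|x-R_{11}z\|+c\|z\|$. For small $h$ it follows that $\|x\|^2+\|z\|^2\le c\|x-R_{11}z\|^2$. Since $a$ is arbitrary, for a.e. $r\in(s,t)$,
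\begin{equation}\label{Dbound}
|\bX_0y|^2+|\bY_0y|^2\le c\,\big|(\bX_0-R_{11}(r)\bY_0)y\big|^2,\qquad\forall y\in\R^n .
\end{equation}
So $D_0=\bX_0-R_{11}\bY_0$ has a bounded inverse on $(s,t)$, and $|\bY_0D_0^{-1}|\le c$. Let $\wh R_0=R_{22}+R_{21}\bY_0D_0^{-1}R_{12}$, which is symmetric by \eqref{sym}.

\smallskip
{\it Step 3: Signs.} Take $w_0=(u_0,0)$ and $a=D_0^{-1}R_{12}w_0$, so that $x=R_{11}z+R_{12}w_0$. By \eqref{Dbound} and \eqref{weta}, $\sigma+\|w\|\le c\|u_0\|$. Then \eqref{test} gives
$$
J^0(w)\le\int_s^t\ip{\wh R_0^{uu}u_0}{u_0}\,dr+c\sqrt h\,\|u_0\|^2,\qquad
|J^0[w,\wt w]|\le c\sqrt h\,\|u_0\|\|\wt w\|\quad(\wt w\in\cW_t).
$$
Since $t\le s+d$, Lemma \ref{split}(ii) gives $w=w_K+w_L$ with $w_K\in\cK_t$ and $w_L\in\cL_s$. In particular $w_L=w_0$ on $(s,t)$. Using $J^0(w_K)\le-\delta\|w_K\|^2$, we find
$$
\delta\|u_0\|^2\le J^0(w_L)=J^0(w)-2J^0[w,w_K]+J^0(w_K)\le\int_s^t\ip{\wh R_0^{uu}u_0}{u_0}\,dr+c\sqrt h\,\|u_0\|^2 .
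$$
For small $h$ we conclude that $\wh R_0^{uu}\ge\frac\delta2I$ a.e. on $(s,t)$. By symmetry, $\wh R_0^{vv}\le-\frac\delta2I$. We fix such an $h$, independent of $t$.

\smallskip
{\it Step 4: Extension.} For a constant invertible matrix $P$, the four equations in \eqref{Ric} are invariant under
$$
(\bX,\bY,F,\Theta)\mapsto(\bX P,\bY P,P^{-1}FP,\Theta P).
$$
To continue the solution from time $t$, we may therefore assume $\bX_0^\top\bX_0+\bY_0^\top\bY_0=I$. By Steps 2 and 3, $D_0^{-1}$ and $\wh R_0^{-1}$ are then bounded by $c$ a.e. on $(s,t)$. So there is a ball around $(\bX_0,\bY_0)$, of radius independent of $t$, on which $D^{-1}$ and $\wh R^{-1}$ remain uniformly bounded and the quadratic forms of $\wh R^{uu}$ and $-\wh R^{vv}$ remain at least $\delta/4$ on unit vectors.

On this ball, the last two lines of \eqref{Ric} determine $(F,\Theta)$ as uniformly bounded, uniformly Lipschitz functions of $(\bX,\bY)$, measurable in time. Picard iteration extends the regular solution to $[(t-h_1)^+,T]$, with $0<h_1\le h$ independent of $t$. Finitely many extensions reach time $0$.
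\end{proof}

\subsection{Solvability of the Lyapunov inequalities}

We first pass from an integrated inequality to Definition \ref{upper}.

\begin{lemma}\label{regularize}
Let $H^\circ(t)$, $t\in[0,T]$, be uniformly bounded $\cF_t$-measurable symmetric matrices with $H^\circ(0)\ge G$. Suppose that for all $y,z\in\R^n$, with $dY=(AY+Cz)dt+z\,dW$ and $Y(0)=y$, the process
\begin{equation}\label{submart}
\ip{H^\circ(t)Y(t)}{Y(t)}-\int_0^t\ell(Y,z,0)\,dr
\end{equation}
is a submartingale. Then there is an upper solution $H$ such that $H(t)=H^\circ(t)$ a.s. for all but countably many $t$.
\end{lemma}

\begin{proof}
Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. The case $z=0$ shows that $\Phi^\top H^\circ\Phi-\int_0^\cdot\Phi^\top Q\Phi\,dr$ is a bounded submartingale in the matrix order. Apply the regularization theorem for submartingales \cite[Chapter VI]{DM} to its quadratic forms, and polarize. The right limits $H(t)$ of $H^\circ$ along the rationals, with $H(T)=H^\circ(T)$, form a bounded c\`adl\`ag semimartingale. We have $H(t)\ge H^\circ(t)$ a.s., with equality except at the countably many jumps of the mean. By dominated convergence, \eqref{submart} remains a submartingale with $H$ in place of $H^\circ$.

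By the Doob--Meyer decomposition, martingale representation and Lebesgue decomposition, $dH=\Gamma\,dt+\Lambda\,dW+dU$, where $U$ is predictable, of finite variation and singular with respect to $dt$. Let $\mathcal M$ be the block matrix in \eqref{LMI}. By It\^o's formula, the predictable finite-variation part of the submartingale is
$$
\ip{\mathcal M(Y,z)}{(Y,z)}\,dt+\ip{dU\,Y}{Y}.
$$
This measure is nonnegative. Its two terms are mutually singular, so each is nonnegative, almost surely for all rational $y,z$. For fixed $z$, the values $Y(t)$ are dense in $\R^n$ as $y$ runs over $\mathbb Q^n$, because $\Phi(t)$ is invertible. Hence $\mathcal M\ge0$ a.e., and the density of $dU$ with respect to its total variation is nonnegative.
\end{proof}

\begin{proposition}\label{PLyap}
There exist a transversal upper solution and a transversal lower solution.
\end{proposition}

\begin{proof}
{\it Step 1: A storage function.} For $y\in L^2_{\cF_t}$, $z\in L^2_\F(t,T;\R^n)$ and $w\in\cK_t$, solve
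$$
dY=(AY+Bw+Cz)\,dr+z\,dW,\qquad Y(t)=y,
$$
forward in time, and put
$$
\cQ_t(y;z,w)=\E\Big[\lambda|Y(T)|^2-\int_t^T\Big(\ell(Y,z,w)+\frac\delta2|w|^2\Big)dr\Big],\qquad
\psi_t(y)=\inf_{z,w}\cQ_t(y;z,w).
$$
For $t=0$, the pair $(Y,z)$ solves \eqref{state} with $f=0$ and $\xi=Y(T)$. By Lemma \ref{bsde} and the splitting property,
$$
\ip{Gy}{y}+\E\int_0^T\ell(Y,z,w)\,dr\le-\delta\|w\|^2+c\|w\|\|Y(T)\|+c\|Y(T)\|^2 .
$$
So we can fix $\lambda$ such that $\cQ_0(y;z,w)\ge\ip{Gy}{y}$ always holds. For general $t$, extend $(Y,z)$ to $[0,t]$ by solving the uncontrolled BSDE with terminal value $y$. Since $\cK_t\subset\cK_0$, the preceding inequality and Lemma \ref{bsde} give $\cQ_t(y;z,w)\ge-c\|y\|^2$. Also $\cQ_t(y;0,0)\le c\|y\|^2$.

Thus $\cQ_t+c\|y\|^2$ is a nonnegative quadratic form in $(y,z,w)$. Its infimum over $(z,w)$ is the square of a quotient seminorm, and so is again a quadratic form. Therefore $\psi_t$ is a quadratic form on $L^2_{\cF_t}$, bounded uniformly in $t$.

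Let $E\in\cF_t$. By Lemma \ref{split}(i), $\cK_t$ is stable under multiplication by $\one_E$, so the minimization separates over $E$ and $E^c$. Since $\psi_t(0)=0$, we get $\psi_t(y)=\psi_t(\one_Ey)+\psi_t(\one_{E^c}y)$. The self-adjoint operator of $\psi_t$ therefore commutes with every $\one_E$, which makes it a multiplication operator:
$$
\psi_t(y)=\E\ip{H^\circ(t)y}{y}.
$$
Here $H^\circ(t)$ is symmetric, $\cF_t$-measurable and uniformly bounded, and $H^\circ(0)\ge G$.

For $s\le t$, we may restrict the infimum that defines $\psi_s$ to $w\in\cK_t$. Along any trajectory with $w=0$ on $[s,t]$, this gives
$$
\psi_s(Y(s))\le\psi_t(Y(t))-\E\int_s^t\ell(Y,z,0)\,dr .
$$
Multiplying $(Y,z)$ by $\one_E$ with $E\in\cF_s$, we see that \eqref{submart} is a submartingale. Lemma \ref{regularize} gives an upper solution $H^+$. The same construction for $L$ and $-J^0$ gives, after a change of sign, a lower solution $H^-$.

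\smallskip
{\it Step 2: Transversality.} For $w\in\cW_t$ with homogeneous trajectory $\theta=(Y,Z,w)$, define
$$
\cJ_t^\pm(w)=\E\ip{H^\pm(t)Y(t)}{Y(t)}+\E\int_t^T\ell(\theta)\,dr .
$$
Fix $t$ outside a suitable null set. For $w\in\cK_t$, the inequality $\psi_t(Y(t))\le\cQ_t(Y(t);Z,w)$ says that $\cJ_t^+(w)\le-\frac\delta2\|w\|^2$. Likewise $\cJ_t^-(w)\ge\frac\delta2\|w\|^2$ on $\cL_t$. The lower right block of \eqref{LMI} gives $H^-(t)\le R_{11}(t)\le H^+(t)$ a.s., so $\cJ_t^-\le\cJ_t^+$. Hence $(K,L)$ splits both forms on $\cW_t$ with margin $\delta/2$.

Let $\eta\in L^2_{\cF_t}$. By \eqref{station},
$$
\cJ_t^\pm[w^\eta,\wt w]=-\E\ip{(\bX-H^\pm\bY)(t)\eta}{\wt Y(t)},\qquad\forall\wt w\in\cW_t .
$$
Lemmas \ref{bsde} and \ref{split}(iii) now give
$$
\|\bY(t)\eta\|\le c\|w^\eta\|\le c\|(\bX-H^\pm\bY)(t)\eta\| .
$$
Since $D=(\bX-H^\pm\bY)+(H^\pm-R_{11})\bY$ has a bounded inverse, it follows that $\|\eta\|\le c\|(\bX-H^\pm\bY)(t)\eta\|$, with $c$ independent of $t$. As $\eta$ is arbitrary, $H^\pm$ are transversal.
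\end{proof}

This completes the proof of Theorem \ref{main}.

\subsection{Examples}

The first example shows that robust finiteness requires neither convexity nor concavity.

\begin{example}\label{ex1}
Suppose that $R_{22}^{uu}\gg0$, $R_{22}^{vv}\ll0$ and $BR_{22}^{-1}B^\top=0$, so that the players are equally strong. Then \eqref{Ric} has a regular solution with $\bY=0$, $\Theta=R_{22}^{-1}B^\top\bX$, and $\bX$ the fundamental matrix of a linear equation. For large $\lambda$, the functions $H^\pm=\pm\lambda e^{\lambda t}I$ are upper and lower solutions, and they are transversal because $\bY=0$. So the game is robustly finite and has a saddle point, whatever $T,A,C,G,Q,S_1,S_2,R_{11},R_{12}$ are.

For instance, take $n=m_1=m_2=1$, $T=2$ and
$$
dY=(u+v)\,dt+Z\,dW,\qquad J^0=\E\int_0^2(QY^2+u^2-v^2)\,dt,\qquad Q=20\big(\one_{(1,2]}-\one_{[0,1]}\big).
$$
The control $u=\pi\cos(\pi t)\one_{[0,1]}$ gives $J^0(u,0)=(\pi^2-20)/2<0$, and $v=\pi\cos(\pi t)\one_{[1,2]}$ gives $J^0(0,v)>0$. So the open-loop lower and upper values are $-\infty$ and $+\infty$, while $V^-=V^+$ is finite.
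\end{example}

The second example shows that condition (ii) of Theorem \ref{main} can be neither dropped nor restricted to deterministic $H^\pm$.

\begin{example}\label{ex2}
Let $n=2$, $m_1=m_2=1$, $T=5$, $A=0$, and let $\gamma,\mu>0$. Put $\mu_1=\mu$, $\mu_2=-\mu$, $e_\pm=(1,\pm1)^\top/\sqrt2$, and
$$
J^0=\gamma|Y(0)|^2+\|u\|^2-\|v\|^2,\qquad C=\diag(\mu_1,\mu_2)\one_{[0,1]} .
$$
Let $B=(B_1,B_2)$ equal $0$ on $[0,1]$, $(e_+,e_-)$ on $(1,2]\cup(4,5]$, and $(e_-,e_+)$ on $(2,4]$. For every $\gamma$, system \eqref{Ric} has the regular solution with
$$
\bX=I,\qquad \bY=\vartheta\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$
where $\vartheta$ interpolates linearly the values $0,0,1,-1,0$ at the times $0,1,2,4,5$. Let $\cU',\cV'$ consist of the controls that vanish on $[0,1]$ and are adapted to the increments of $W$ after time $1$. We claim the following.
\begin{enumerate}
\item[(a)] The game is robustly finite if and only if $\gamma<e^{\mu^2}$.
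\item[(b)] If $\gamma>e^{-\mu^2}$ and a linear strategy $K$ maps $\cV'$ into $\cU'$, then $\sup_vJ(u_0+Kv,v)=+\infty$ for every $u_0\in\cU$.
\end{enumerate}
The hypothesis on $K$ holds for every linear strategy generated by a linear stochastic differential or delay equation with deterministic coefficients, of any dimension. So for $e^{-\mu^2}<\gamma<e^{\mu^2}$ a saddle point exists, but all such strategies fail.

Put $\phi_j=\exp(-\mu_jW(1)-\mu^2/2)$. Then $\E\phi_j^2=e^{\mu^2}$, $\phi_1\phi_2=e^{-\mu^2}$, and homogeneous states satisfy $Y_j(0)=\E[\phi_jY_j(1)]$. Let $x\in L^2_{\cF_1}$, $t\in\{2,4\}$ and $v=-\one_{(t,5]}B_2^\top x$. Completing the square gives, for all $u\in\cU_t$,
\begin{equation}\label{square}
2\E\ip{x}{Y(1)}+\|u\|^2-\|v\|^2\ge\E\int_t^5\big(|B_2^\top x|^2-|B_1^\top x|^2\big)dr=\E\ip{\bY(t)x}{x}.
\end{equation}

{\it Proof of (a).} Take $t=2$ and $x=(\phi_1,\phi_2)^\top/\sqrt2$. Then $2\E\ip{x}{Y(1)}=2\ip{e_+}{Y(0)}\le\gamma|Y(0)|^2+1/\gamma$. By \eqref{square}, every linear strategy satisfies $J^0(Kv,v)\ge e^{-\mu^2}-1/\gamma$ at this nonzero $v$. So there is no splitting pair if $\gamma\ge e^{\mu^2}$.

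Now let $\gamma<e^{\mu^2}$. The function $H^-=0$ is a transversal lower solution. Let $\chi$ be $W(1)$ truncated at $\pm r$, and solve on $[0,1]$ the linear BSDEs
$$
dk_j=(2\mu_j\nu_j-\mu^2k_j)\,dt+\nu_j\,dW,\qquad k_j(1)=e^{2\mu_j\chi},\qquad j=1,2 .
$$
Each $k_j$ lies between two positive constants, and $k_j(0)=\E[\phi_j^2k_j(1)]\to e^{-\mu^2}$ as $r\to\infty$. The process $h_j=1/k_j$ satisfies
$$
dh_j=h_j^{-1}(\mu_jh_j+\Lambda_j)^2dt+\Lambda_j\,dW,\qquad\Lambda_j=-\nu_j/k_j^2 .
$$
Hence $H^+(t)=b\diag(h_1,h_2)(t\wedge1)$ is an upper solution if $r$ is large and $b<1$ is close to $1$. Since $h_1(1)h_2(1)=1$, we have $\det(I-H^+\bY)=1-b^2\vartheta^2\ge1-b^2$. So $H^+$ is transversal, and Theorem \ref{main} applies.

\smallskip
{\it Proof of (b).} If the supremum is finite, then $J^0(Kv,v)\le0$ for all $v$, by scaling. For $v\in\cV'$, let $y(v)$ be the value $Y(1)$ produced by $(Kv,v)$, which is deterministic, and let $q(v)=\|v\|^2-\|Kv\|^2$. By Lemma \ref{split}(i) and approximation, $K(\phi_jv)=\phi_jKv$. Testing with $\phi_jv$ gives
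$$
q(v)\ge\gamma e^{\mu^2}y_j(v)^2,\qquad j=1,2 .
$$
So $\psi(x)=\sup_{v\in\cV'}[2\ip{x}{y(v)}-q(v)]$ is a finite quadratic form on $\R^2$; it is the squared dual norm of $\ip{x}{y(\cdot)}$ with respect to the seminorm $\sqrt q$. On each coordinate vector, $\psi$ is at most $e^{-\mu^2}/\gamma$. On the other hand, \eqref{square} with $t=2$ and $t=4$ gives $\psi(e_+)\ge1$ and $\psi(e_-)\ge1$. Computing the trace of $\psi$ in the two orthonormal bases, we get $\gamma\le e^{-\mu^2}$.
\end{example}

\begin{remark}
For $n=1$, deterministic gains always suffice. Let $H^+$ be a transversal upper solution, and put $H^\circ(t)=\operatorname{ess\,sup}_\omega H^+(t)$. Let $s\le t$, and let $Y$ solve the equation of Lemma \ref{regularize} from $Y(s)=y\in\R$. Then $Y$ is independent of $\cF_s$, so \eqref{LMI} gives
$$
H^+(s)y^2\le\E\Big[H^\circ(t)Y(t)^2-\int_s^t\ell(Y,z,0)\,dr\Big]\quad\text{a.s.}
$$
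We may replace $H^+(s)$ by $H^\circ(s)$. By the Markov property, Lemma \ref{regularize} applies and yields a deterministic upper solution. It is transversal because $H^\circ(t)$ lies in the essential range of $H^+(t)$. The lower solution is treated in the same way.
\end{remark}

\section{Conclusion}

For bounded deterministic coefficients and strategies with delay, we have characterized the robustly finite zero-sum backward stochastic LQ games and constructed a saddle point for each of them. No convexity or concavity is needed. The Riccati equation of the control problem supplies the feedback matrices, while two stochastic Lyapunov inequalities decide whether the players can use them without knowing the opponent's future actions. In dimension two, their solutions may already have to be random. Our results do not cover borderline games, whose values are finite but not robustly so. Theorem \ref{linear} holds for any continuous quadratic cost, but we have proved Theorem \ref{main} only for deterministic coefficients.

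\end{document}
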